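# Anisotropic Consensus-Based Optimization Can Leave the Global Minimizer in Mean-Field Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field law of anisotropic consensus-based optimization (CBO) is known to come arbitrarily close to the global minimizer under mild assumptions, provided that $2\lambda>\sigma^2$ and the weight parameter $\alpha$ is large. We show that it need not stay there. For all such $\lambda,\sigma>0$ and every inverse continuity exponent $\nu\in(0,1)$, we construct one bounded Lipschitz objective and one initial density in a large fixed dimension. For every sufficiently large $\alpha$, the law visits the unique minimizer and has nearly maximal objective value from a time of order $\alpha$ on. For an unbounded sequence of values of $\alpha$, it converges to a global maximizer. The initial density is positive, with polynomial tails and a finite fourth moment. Conversely, if the initial density is bounded below near the minimizer, the error of the consensus point is $O(((t+\log\alpha)/\alpha)^\nu)$ up to a time of order $\alpha$. The example shows that neither this horizon nor, for $\nu<1$, this exponent can be improved.

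## 1 Introduction

Consensus-based optimization [13] is a derivative-free method for finding the global minimizer $v^*$ of a possibly nonconvex and nonsmooth function $\mathcal E:\mathbb R^d\to\mathbb R$. Its particles drift towards a weighted average of their positions and diffuse in proportion to their distance from it. In the anisotropic variant [5], designed for high dimensions, this distance is measured separately in each coordinate. For parameters $\alpha,\lambda,\sigma>0$, the mean-field dynamics is

$$
dV_t=-\lambda\big(V_t-v_\alpha(\rho_t)\big)dt+\sigma\operatorname{diag}\big(V_t-v_\alpha(\rho_t)\big)dB_t,
\qquad
v_\alpha(\varrho)=\frac{\int v\,e^{-\alpha\mathcal E}d\varrho}{\int e^{-\alpha\mathcal E}d\varrho},
\tag{1}
$$

where $\rho_t$ is the law of $V_t$. Progress is measured by $\mathcal V(\rho_t)=\frac12\int\|v-v^*\|_2^2\,d\rho_t$.

Fornasier, Klock and Riedl [8, Theorem 2] assume that $2\lambda>\sigma^2$, that $\rho_0$ has a finite fourth moment and $v^*$ in its support, and that $\mathcal E$ has an inverse continuity property. They show that, for any accuracy $\varepsilon$ and all $\alpha>\alpha_0(\varepsilon)$, the functional $\mathcal V(\rho_t)$ decays at a dimension-independent rate *until it reaches* $\varepsilon$. Convergence in mean-field law, as they define it, concerns the limit $t\to\infty$. It is therefore natural to ask whether their theorem can be improved to

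$$
\lim_{\alpha\to\infty}\ \limsup_{t\to\infty}\ \mathcal V(\rho_t)=0 .
$$

**Prior Arts.** Limits as $t\to\infty$ are obtained in [4,5] under well-preparedness conditions that couple $\rho_0$ to the parameters. The technique of [7,8] avoids these conditions but works on a finite horizon. It has since been extended to initial data without mass near $v^*$ in the isotropic case [9], to the discrete algorithm [2], and to separable objectives [3].

Uniform-in-time propagation of chaos holds under a smallness condition on the noise that depends on $\alpha$ [10]. Other infinite-horizon results modify the dynamics, in particular by keeping the noise from vanishing [1,6,12]. For the original isotropic model, the authors of [6] note that infinite-horizon convergence without well-prepared data has not been proved. We know of neither a proof nor a counterexample in the literature for (1).

**Contribution.** We answer the question negatively for all $\lambda,\sigma>0$ with $2\lambda>\sigma^2$. Our objective and initial law satisfy the assumptions of [8] and do not depend on $\alpha$. For every large $\alpha$, the law first concentrates near $v^*$ and then climbs almost to the top of the landscape. In particular, the limits $\alpha\to\infty$ and $t\to\infty$ do not commute.

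We also determine how long the guarantee of [8] lasts in the worst case, for initial densities bounded below near $v^*$. The error is at most of order $((t+\log\alpha)/\alpha)^\nu$, up to the initial transient, and our example attains this order. The upper bound follows the strategy of [7,8]. Its new ingredient is a mass estimate whose decay rate is independent of the radius $r$, whereas the rate in [8, Proposition 2] grows like $r^{-2}$.

**Organization.** Section 2 states the results. Section 3 proves the upper bound, Section 4 constructs and analyzes the example, and Section 5 concludes.

**Notation.** We write $B_r^\infty(v)$ for closed $\ell^\infty$ balls, $\operatorname{dist}$ for the $\ell^1$ distance, $\mathcal P_4$ for probability measures with finite fourth moment, and $W_2$ for the Wasserstein distance. The variance $\operatorname{Var}(\varrho)$ is the trace of the covariance matrix. Constants $c,C>0$ may change from line to line and never depend on $\alpha$ or on time.

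## 2 Long-Time Behavior in Mean-Field Law

### 2.1 Assumptions and Well-Posedness

**Definition 1.** We call $\mathcal E$ *admissible with exponent $\nu>0$* if the following hold.

- **A1.** $\mathcal E(v^*)=\inf\mathcal E=0$.
- **A2.** For some $\eta,R_0,\mathcal E_\infty>0$, we have $\|v-v^*\|_\infty\le\mathcal E(v)^\nu/\eta$ on $B^\infty_{R_0}(v^*)$, and $\mathcal E>\mathcal E_\infty$ elsewhere.
- **A3.** $|\mathcal E(v)-\mathcal E(v')|\le C(1+\|v\|_2+\|v'\|_2)\|v-v'\|_2$, and either $\mathcal E$ is bounded or $\mathcal E(v)\ge c\|v\|_2^2$ for large $v$.

Conditions A1 and A2 are those of [8], with the minimum normalized to zero. The case $\nu=1/2$ is the quadratic growth condition.

For admissible $\mathcal E$ and $\rho_0\in\mathcal P_4$, Equation (1) has a unique strong solution with continuous consensus point $t\mapsto v_\alpha(\rho_t)$, see [11] and also [4,8]. Its law is a weak solution of the Fokker–Planck equation studied in [8]. Throughout, $\rho_t$ denotes this law.

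### 2.2 Main Results

**Theorem 1.** *Let $2\lambda>\sigma^2>0$ and let $\mathcal E$ be admissible with exponent $\nu$. Let $\rho_0\in\mathcal P_4$ dominate a positive multiple of Lebesgue measure near $v^*$. Then there are $c,C>0$ such that, for all $\alpha\ge C$ and $0\le t\le c\alpha$,*

$$
\|v_\alpha(\rho_t)-v^*\|_2\le C\Big(\frac{t+\log\alpha}{\alpha}\Big)^{\nu},
\qquad
\sqrt{\mathcal V(\rho_t)}\le e^{-(2\lambda-\sigma^2)t/2}\sqrt{\mathcal V(\rho_0)}+C\Big(\frac{t+\log\alpha}{\alpha}\Big)^{\nu}.
$$

Our main result shows that this deterioration in time does occur.

**Theorem 2.** *Let $2\lambda>\sigma^2>0$ and $\nu,\zeta\in(0,1)$. There exist a dimension $d$, a bounded and globally Lipschitz objective $\mathcal E$ that is admissible with exponent $\nu$, a law $\rho_0\in\mathcal P_4$ whose density is bounded and locally bounded away from zero, and constants $c,C>0$ such that:*

1. *For every $\alpha\ge C$ and every $t\ge C\alpha$,*
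$$
\mathcal V(\rho_t)\ge c,\qquad
\int\mathcal E\,d\rho_t\ge(1-\zeta)\max\mathcal E,\qquad
\mathcal E(v_\alpha(\rho_t))\ge(1-\zeta)\max\mathcal E .
$$
2. *For every $\alpha$ in some unbounded sequence, $\rho_t$ converges in $W_2$, as $t\to\infty$, to a Dirac mass at a global maximizer of $\mathcal E$.*
3. *For every $\vartheta\in(0,1)$ and all $\alpha$ large enough depending on $\vartheta$, there is a time $t\in[c\vartheta^{1/\nu}\alpha,\vartheta\alpha]$ with $\sqrt{\mathcal V(\rho_t)}\ge c(t/\alpha)^\nu$.*

Theorem 1 applies to this example. Thus $\mathcal V(\rho_t)$ first falls to $O((\log\alpha/\alpha)^{2\nu})$, in agreement with [8], and afterwards returns to order one. Parts 1 and 3 show that the horizon and the exponent in Theorem 1 are optimal.

**Remark 1.** The dimension depends only on $\sigma^2/\lambda$, $\nu$ and $\zeta$, but it is very large and we do not optimize it. The construction uses polynomial tails of $\rho_0$ and a reflection symmetry. It makes no statement about Gaussian initial data, isotropic noise, or finitely many particles.

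## 3 Proof of Theorem 1

By rescaling time and translating, we assume from now on that $\lambda=1$, $\sigma^2<2$ and $v^*=0$. We set

$$
\kappa=\min\{1,2-\sigma^2\},\qquad \mu=1+\sigma^2/2\in(1,2),\qquad m_t=v_\alpha(\rho_t).
$$

### 3.1 Evolution of a Single Coordinate

The path $m$ is deterministic. Dropping the coordinate index, each coordinate of (1) solves the linear equation

$$
dX_t=-(X_t-m_t)\,dt+\sigma(X_t-m_t)\,dB_t .\tag{2}
$$

Let $U$ be its solution with $U_0=0$. Then

$$
X_t=\Phi_tX_0+U_t,\qquad \Phi_t=e^{-\mu t+\sigma B_t},\qquad \mathbb E\Phi_t^{q}=e^{-q\mu t+q^2\sigma^2t/2},\tag{3}
$$

and $(\Phi,U)$ is independent of $X_0$. By Itô's formula, the mean $\bar u$ and the variance $D$ of $U$ satisfy

$$
\dot{\bar u}=m-\bar u,\qquad \dot D=-(2-\sigma^2)D+\sigma^2(m-\bar u)^2.\tag{4}
$$

The same equations hold for the mean and variance of $X$.

**Lemma 1.** *If $|m-z|\le h$ on $[t_0,t)$, then every square-integrable solution of (2) satisfies*
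$$\|X_t-z\|_{L^2}\le e^{-(2-\sigma^2)(t-t_0)/2}\|X_{t_0}-z\|_{L^2}+3h/\kappa .$$

*Proof.* We may take $z=t_0=0$. By (3), it suffices to bound $A=\mathbb EU^2$. We have $A_0=0$ and
$$\dot A=-(2-\sigma^2)A+2(1-\sigma^2)m\bar u+\sigma^2m^2\le-\kappa A+2h\sqrt A+2h^2 .$$
The right-hand side is negative when $\sqrt A\ge3h/\kappa$. ∎

### 3.2 A Mass Bound with Radius-Independent Rate

**Lemma 2.** *Suppose that $\rho_0\ge c_0\,\mathrm{Leb}$ on $B^\infty_{16h/\kappa}(0)$ and $\|m\|_\infty\le h$ on $[0,t)$. Then*
$$\rho_t\ge c_04^{-d}e^{-dpt}\,\mathrm{Leb}\quad\text{on }B_h^\infty(0),\qquad p=\mu(1+2\mu/\sigma^2).$$

*Proof.* For a given path $m$, the coordinates evolve independently. It therefore suffices to treat one coordinate started from Lebesgue measure on $[-16h/\kappa,16h/\kappa]$.

Itô's formula gives $U_t/\Phi_t=\int_0^tm\,d(\Phi^{-1})$. Put $q=2\mu/\sigma^2$ and $d\mathbb Q=\Phi_t^q\,d\mathbb P$. By Girsanov's theorem,
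$$d(\Phi^{-1})=-\Phi^{-1}(dt+\sigma\,d\widetilde B)$$
for a $\mathbb Q$-Brownian motion $\widetilde B$. Hence $\mathbb Q(\Phi_t\le e^{\mu t})\ge1/2$. For $|x|\le h$, Itô's isometry gives
$$
\mathbb E_{\mathbb Q}\frac{|x-U_t|}{\Phi_t}\le h+h+\frac{\sigma h}{\sqrt{2-\sigma^2}}\le\frac{4h}{\kappa}.
$$
By (3) and Markov's inequality, the density at $x$ at time $t$ is
$$
\mathbb E_{\mathbb Q}\big[\Phi_t^{-1-q}\,\mathbf 1\{|x-U_t|/\Phi_t\le16h/\kappa\}\big]\ge\big(\tfrac12-\tfrac14\big)e^{-pt}.\qquad∎
$$

### 3.3 Completion of the Proof

We use the quantitative Laplace principle [8, Proposition 1]. Let $\mathcal E_r=\sup_{B_r^\infty(0)}\mathcal E$. If $r\in(0,R_0]$, $q>0$ and $q+\mathcal E_r\le\mathcal E_\infty$, then

$$
\|v_\alpha(\varrho)\|_2\le\frac{\sqrt d\,(q+\mathcal E_r)^\nu}{\eta}+\frac{\sqrt d\,e^{-\alpha q}}{\varrho(B_r^\infty(0))}\int\|v\|_2\,d\varrho .\tag{5}
$$

Fix $h>0$ for which $\rho_0$ satisfies the hypothesis of Lemma 2. Suppose that $t\le c\alpha$ and $\|m\|_\infty\le h$ on $[0,t)$. Lemma 1 bounds the first moment of $\rho_t$, and Lemma 2 gives $\rho_t(B^\infty_{1/\alpha}(0))\ge c_0(2\alpha)^{-d}e^{-dpt}$.

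Take $r=1/\alpha$ and $q=(dpt+(d+\nu)\log\alpha)/\alpha$. By A3, $\mathcal E_r\le C/\alpha$. For small $c$ and large $\alpha$, (5) therefore applies and yields
$$\|m_t\|_2\le C\big((t+\log\alpha)/\alpha\big)^\nu<h .$$
By continuity, this estimate holds on all of $[0,c\alpha]$. The second assertion follows from the first by Lemma 1 and Minkowski's inequality. ∎

## 4 Proof of Theorem 2

### 4.1 Proof Sketch

We split the variable as $v=(x,y)$. By symmetry, the $y$-component of the consensus point vanishes, so $y$ contracts autonomously and never changes orthant. The tails of $\rho_0$ then determine which orthant carries the most mass at a given scale and time. In this sense $y$ is a clock.

The objective has wells at a sequence of scales $r_l$, placed in different orthants of $y$. The clock switches these wells on in turn. Some of them pull a single coordinate $x_k$ to $r_l$, and the others are flat in $x$.

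A coordinate that is not being pulled collapses exponentially fast, because its noise ignores what the other coordinates do. Since many coordinates are collapsed at each moment, the mass near $v^*$ is too small to compete with the wells. At a time of order $\alpha r_l^{1/\nu}$, the clock can pay for the height of the wells at scale $r_l$, and the coordinates move there one by one. The mechanism resembles the flashing ratchets of statistical physics [14].

We first build a block that works for most $\alpha$. Section 4.6 combines finitely many blocks.

### 4.2 Construction of a Block

Fix the constants

$$
M=\lceil3/\zeta\rceil+1,\quad \Lambda=10^{6M},\quad b=1/\nu,\quad \beta=\min\{1,b^{1/(2M)}-1\},\quad \gamma=\kappa\beta^2\Lambda^{-3},
$$
$$
n=\lceil150/\gamma\rceil,\quad \Delta=\kappa/300,\quad \delta=\kappa\Delta/64,\quad K=\Lambda^4/(\gamma\delta),
$$

and a shift $\omega\in\{1/M,\dots,(M-1)/M\}$.

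**The schedule.** For $j\in\mathbb Z$ let $T_j=\Lambda^{j+\omega}$. We call $[T_j,2T_j]$ a *sweep* of parity $j\bmod2$. It is divided into $n$ open intervals of equal length, and the $k$-th is a *slot of $k$*. The middle third of a slot is its *core*.

A *label* is a pair $a=(i,k)\in(\mathbb Z/2\mathbb Z)\times\{0,\dots,n\}$. Choose continuous, piecewise linear functions $\phi_a$ on $(0,\infty)$ with $\phi_a(\Lambda^2u)=\phi_a(u)$ as follows.

- $\phi_{(i,0)}$ takes values in $[40,60]$. It equals $40$ on sweeps of parity $i$ and $60$ on the other sweeps.
- For $k\ge1$, $\phi_{(i,k)}$ takes values in $[20,80]$. It equals $80$ outside the slots of $k$ in sweeps of parity $i$, and $20$ on the cores of these slots.

By periodicity, the functions $\psi_a(u)=u\phi_a(u)$ have a common Lipschitz constant $H\ge20$. Fix an integer $s\ge\max\{n,H^2/\gamma\}$. Assign a label to each orthant of $\mathbb R^s$ so that every label occurs and opposite orthants have the same label. Write $a(y)$ for the label of $y$, and set
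$$\mathcal Y_a=\{y: a(y)=a,\ 1\le|y_i|\le2\text{ for all }i\}.$$

**The initial law.** On $\mathbb R^n\times\mathbb R^s$, let $X_0^1,\dots,X_0^n,Y_0$ be independent. Each $X_0^k$ has density $\frac52(1+|x|)^{-6}$. The density of $Y_0$ is proportional to
$$\int_0^\infty e^{-\psi_{a(y)}(u)}\,\varphi_u(y)\,du,$$
where $\varphi_u$ is the density of $\mathcal N(0,e^{2\mu u}\mathrm{Id})$. The joint density is bounded, locally bounded away from zero, and even in $y$. The law is centered, and it belongs to $\mathcal P_4$ because $\psi_a(u)\ge20u$ and $4\mu<8$.

**Lemma 3 (Clock).** *Let the coordinates of $Y$ solve (2) with $m=0$. Let $r\in(0,1)$ and $u_0=t-\mu^{-1}\log(1/r)>0$. Then, with constants independent of $r$,*
$$
\mathbb P(Y_t\in r\mathcal Y_a)\ge c(1+t)^{-s/2}e^{-\psi_a(u_0)},\qquad
\mathbb P\big(\operatorname{dist}(Y_t,r\mathcal Y_a)\le r/2\big)\le Ce^{H^2t/s}e^{-\psi_a(u_0)}.
$$

*Proof.* To sample $Y_0$, draw an orthant and $u>0$ with joint density proportional to $e^{-\psi_a(u)}$, where $a$ is the label of the orthant. Then put $|Y_0^i|=e^{\mu u}|G_i|$ with independent standard Gaussians $G_i$. The orthant is preserved in time, and
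$$\log(|Y_t^i|/r)=\mu(u-u_0)+\xi_i,\qquad \xi_i=\log|G_i|+\sigma B_t^i .$$
The $\xi_i$ are independent, with density at least $c(1+t)^{-1/2}$ on $[-2,1]$. Restricting to $u\in[u_0,u_0+1]$ gives the first bound.

The second event forces the label to be $a$ and $|\mu(u-u_0)+\bar\xi|\le1$, where $\bar\xi$ is the average of the $\xi_i$. Its probability is therefore at most $Ce^{-\psi_a(u_0)}\mathbb Ee^{H|\bar\xi|}$. Since $H/s\le1/2$,
$$\mathbb Ee^{\pm H\bar\xi}=(\mathbb E|G_1|^{\pm H/s})^se^{H^2\sigma^2t/(2s)}\le Ce^{H^2t/s}.\qquad∎$$

**The objective.** Define heights and radii by
$$
e_0=\frac1{4K},\qquad e_l=\Lambda^{-\lceil b^{\,l+l_0+\omega}\rceil},\qquad r_l=Ke_{l-1}\qquad(l\ge1).
$$
Here $l_0$ is an integer so large that $e_l\le\Lambda^{-4}e_{l-1}$ for all $l\ge1$. Then $r_1=1/4$ and $cr_l^b\le e_l\le Cr_l^b$.

The only *well* of level $0$ is $F_0=\mathbb R^{n+s}$. The wells of level $l\ge1$ are
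$$
F_l=[-2r_l,2r_l]^n\times r_l\mathcal Y_{(l,0)},\qquad
P_{l,k}=\{x\in[-2r_l,2r_l]^n:|x_k-r_l|\le\delta r_l\}\times r_l\mathcal Y_{(l,k)},
$$
for $1\le k\le n$. Write $e_S=e_l$ for a well $S$ of level $l$, and put
$$
\mathcal E^\omega(v)=\inf_S\big(e_S+\operatorname{dist}(v,S)\big).
$$

This function is $1$-Lipschitz in $\ell^1$ and vanishes at $0$. It equals its maximum $e_0$ outside $[-1,1]^{n+s}$. A well of level $l\ge1$ contributes at least $cr_l^b+(\|v\|_\infty-2r_l)_+$ to the infimum. Distinguishing whether $\|v\|_\infty\le4r_l$, we obtain
$$
\mathcal E^\omega(v)\ge c\min\{1,\|v\|_\infty\}^b.\tag{6}
$$
Hence $\mathcal E^\omega$ is admissible with exponent $\nu$.

Call $\alpha$ *good* for $\omega$ if both $\log_\Lambda\alpha-\omega$ and $\log_b\log_\Lambda\alpha-\omega$ have distance at least $1/(2M)$ from $\mathbb Z$. In Sections 4.3–4.5 we study this block for good and sufficiently large $\alpha$.

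### 4.3 Time Scales and A Priori Estimates

Define the entry level $l_*$ by
$$l_*-1<\log_b\log_\Lambda\alpha-l_0-\omega<l_*,$$
and put $r_*=r_{l_*}$ and $L=\log(1/r_*)$. Since $\alpha$ is good,
$$
\alpha e_{l_*}\le1,\qquad \alpha r_*\ge ce^{\beta L},\qquad c\log\alpha\le L\le C\log\alpha.\tag{7}
$$

We use the shifted time $\tau=t-L/\mu$. Sweeps and slots always refer to $\tau$. Define the following times:

- $\tau_{l_*}$ is the first $T_j\ge16\gamma L$ with $j\equiv l_*\pmod 2$.
- For $1\le l<l_*$, $\tau_l$ is the first $T_j\ge\alpha e_l$ with $j\equiv l\pmod 2$.
- $\tau_0$ is the first $T_j\ge3\alpha e_0/\gamma$.

For $1\le l\le l_*$, *epoch $l$* is the interval $[\tau_l,\tau_{l-1})$, and its *first sweep* is $[\tau_l,2\tau_l]$. Thus $l$ decreases as time passes. The first sweep of epoch $l_*$ is the *entry sweep*.

The definitions and (7) give $\tau_l\le\Lambda^2\alpha e_l$ for $1\le l<l_*$. For $1\le l\le l_*$ they give
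$$
\alpha e_l\le\tau_l,\qquad \max\{2\tau_l,L^2\}<\frac{\alpha e_{l-1}}{100},\qquad 2\Lambda\tau_{l-1}\le\delta\alpha r_l,\qquad 2\tau_{l_*}\le\frac{\beta^2L}{800}.\tag{8}
$$

A time is *early* if $\tau\le L^2$ and *late* otherwise. Put $h=4r_*$ at early times and $h=1$ at late times. In epoch $l$ we have
$$
t\le\frac{\tau}{8\gamma},\qquad 4r_l\le h\le4r_*e^{\sqrt\tau}.\tag{9}
$$

The symmetry $y\mapsto-y$ and uniqueness imply that the $y$-component of $m_t$ is zero. Hence Lemma 3 applies. Moreover, $X_t^1,\dots,X_t^n,Y_t$ remain independent. We write
$$
w_S=e^{-\alpha e_S-\alpha\operatorname{dist}(\cdot,S)},\qquad w=\sup_Sw_S=e^{-\alpha\mathcal E^\omega},\qquad Z_S=\int w_S\,d\rho_t,\qquad Z=\int w\,d\rho_t .
$$
If $S=I_1\times\dots\times I_n\times r\mathcal Y_a$, then
$$
Z_S=e^{-\alpha e_S}\,Q_S\prod_{k=1}^n\mathbb Ee^{-\alpha\operatorname{dist}(X_t^k,I_k)},\qquad Q_S=\mathbb Ee^{-\alpha\operatorname{dist}(Y_t,r\mathcal Y_a)}.\tag{10}
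$$

**Lemma 4.** *Let $\tau$ lie in epoch $l$, and let $1\le k\le n$.*

*(a) We have $|m^k|\le h$ on $[0,t]$ and $\mathbb E|X_t^k|\le C$. At early times, $e^{-\alpha e_{l_*-1}}\le e^{-3L^2}Z$.*

*(b) $\chi:=\mathbb E\min\{1,|X_t^k-U_t^k|/r_*\}\le Ce^{-2\gamma\tau}$.*

*(c) $\mathbb P(|X_t^k-r_l|\le\delta r_l)\ge e^{-11\tau}$.*

*(d) A well $S$ of level $l$ with label $a$ satisfies*
$$e^{-(\phi_a(\tau)+1)\tau}\le Q_S\le e^{-(\phi_a(\tau)-1)\tau}.$$
*The same holds for level $l-1\ge1$ at late times, and for level $l+1\le l_*$ during the first sweep.*

*Proof.* (a) The function $w-e^{-\alpha e_0}$ is nonnegative and supported in the cube $[-1,1]^{n+s}$. So $m_t$ is a convex combination of the mean $\bar v_t$ of $\rho_t$ and a point of this cube. Since $\dot{\bar v}=m-\bar v$ and $\bar v_0=0$, both $\bar v$ and $m$ stay in the cube. Lemma 1 then bounds the moments.

For $t\le2L^2$, Lemma 2 and (7) give
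$$Z\ge e^{-n-s}\rho_t(B^\infty_{1/\alpha}(0))\ge e^{-CL^2}.$$
Since $\alpha e_{l_*-1}\ge ce^{\beta L}$, it follows that $e^{-\alpha e_{l_*-1}}\le e^{-3L^2}Z$. On $\{|x_k|>3r_*\}$ we have $w\le e^{-\alpha e_{l_*-1}}$. Therefore $|m_t^k|\le3r_*+Ce^{-3L^2}\le4r_*$ for these $t$.

(b) Use $\min\{1,u\}\le u^{4\gamma}$, (3) and (9) to obtain
$$\chi\le Ce^{-4\gamma\tau+16\gamma^2t}\le Ce^{-2\gamma\tau}.$$

(c) By (3), the density of $X_t^k$ at $x$ is
$$\tfrac52\,\mathbb E\big[\Phi_t^5(\Phi_t+|x-U_t|)^{-6}\big].$$
By (a) and Lemma 1, the event $\{|U_t|\le9h/\kappa,\ -3\sqrt t\le B_t\le0\}$ has probability at least $1/3$. On this event, $r_*e^{-2\tau-5\sqrt t}\le\Phi_t\le h$. The probability in (c) is thus at least $c(r_*/h)^6e^{-10\tau-25\sqrt t}$. By (9), this exceeds $e^{-11\tau}$.

(d) Let $r$ be the radius of $S$. In each case, (8) gives $\alpha r\ge\Lambda\tau$. Points at distance more than $r/2$ from $r\mathcal Y_a$ therefore contribute at most $e^{-\Lambda\tau/2}$ to $Q_S$.

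In Lemma 3, we have $u_0=\tau$ at early times and $|u_0-\tau|\le L\le\sqrt\tau$ at late times. Also $H^2t/s\le\tau/8$. The claim follows because $\psi_a$ is Lipschitz. ∎

### 4.4 Identification of the Consensus Point

We say that coordinate $k$ is *settled with target $z=r_l$* on the following closed time interval. It begins at the end of the core of $k$ in the first sweep of epoch $l$. It ends at the beginning of the slot of $k$ in the first sweep of epoch $l-1$, or at $\tau_0$ if $l=1$.

After the entry sweep, at most one coordinate is unsettled at any time. During the first sweep of epoch $l$ the targets are $r_l$ or $r_{l+1}$. For the rest of that epoch, all coordinates are settled with target $r_l$.

Coordinate $k$ is *resting* at $\tau\in[2\tau_{l_*},\tau_0]$ if $(7\tau/8,\tau)$ meets none of its slots. It is then settled, with a fixed target, throughout $[7\tau/8,\tau]$. This interval meets at most one sweep and covers at most a quarter of it. Hence at least $n/2$ coordinates are resting at every such time.

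Let $\bar u_k$ and $D_k$ be the mean and variance of $U^k$. Our bootstrap hypothesis is
$$
\|U^k-z\|_{L^2}\le\Delta z\ \text{ for settled }k,\qquad D_k\le z^2e^{-\gamma\tau}\ \text{ for resting }k,\tag{H}
$$
where $z$ is the target of $k$.

**Proposition 1.** *Suppose that (H) holds at a time $\tau$ in epoch $l$.*

*(a) If $k$ is settled with target $z$, there is $\theta\in[0,1]$, equal to zero outside the slots of $k$, such that*
$$
m^k-\bar u_k=\theta(z-\bar u_k)+\xi,\qquad |\xi|\le2\theta\delta z+34D_k/z+ze^{-\gamma\tau}.
$$

*(b) If $\tau$ lies in the core of $k$ in the first sweep, then $|m^k-r_l|\le3\delta r_l$.*

*Proof.* For a settled coordinate, consider the event
$$G_k=\{|U^k-\bar u_k|\le z/4,\ |X^k-U^k|\le z/4\}.$$
Hypothesis (H) and Lemma 4(b) give
$$
X^k\in[z/4,7z/4]\text{ on }G_k,\qquad \mathbb P(G_k^c)\le16D_k/z^2+4\chi\le1/2.\tag{11}
$$

**Step 1: The total weight.** Apply (10) to $F_l$. Use $\alpha e_l\le\tau$ and Lemma 4(d), together with (11) for settled coordinates and Lemma 4(c) for the others. This yields
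$$
Z\ge Z_{F_l}\ge
\begin{cases}
e^{-(42+11n)\tau}&\text{in the entry sweep},\\
e^{-54\tau}&\text{in the other first sweeps},\\
e^{-63\tau}&\text{otherwise}.
\end{cases}\tag{12}
$$
Call a nonnegative function *negligible* if its integral against $\rho_t$ is at most $Ce^{-2\tau}Z$. The constant $e^{-\alpha r_l/2}$ is negligible. This follows from Lemma 4(a) at early times, and from (8) and (12) at late times.

We declare at most three wells *active*:

- $F_l$, always;
- $P_{l,k}$, if $\tau$ lies in a slot of $k$ in a sweep of parity $l$;
- $F_{l-1}$, if $\tau\ge\alpha e_{l-1}/100$.

By (8), the last case occurs only at late times after the first sweep.

**Step 2: The supremum of $w_S$ over inactive wells is negligible.**

*Level $l$.* An inactive $P_{l,k}$ has $\phi_{(l,k)}(\tau)=80$, and its $x$-box is contained in that of $F_l$. Thus $Z_{P_{l,k}}\le e^{-18\tau}Z_{F_l}$.

*Levels at most $l-1$.* If $\tau<\alpha e_{l-1}/100$, these wells satisfy $w_S\le e^{-\alpha e_{l-1}}$. This is negligible by Lemma 4(a) at early times and by (12) at late times.

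Suppose that $\tau\ge\alpha e_{l-1}/100$. For $l=1$ there is no inactive well to consider, so let $l\ge2$. A sweep of parity $l-1$ that starts before $\tau_{l-1}$ has $T_j<\alpha e_{l-1}$. Since $\alpha$ is good and $e_{l-1}$ is an integer power of $\Lambda$, it even has
$$T_j\le\Lambda^{-1/(2M)}\alpha e_{l-1}=\alpha e_{l-1}/1000 .$$
So $\tau$ lies in no such sweep, and $Z_{P_{l-1,k}}\le e^{-79\tau}$ for every $k$. Wells of level at most $l-2$ satisfy $w_S\le e^{-\alpha e_{l-2}}\le e^{-\Lambda^2\tau}$. Both bounds suffice by (12).

*Levels at least $l+1$.* The supremum of $w_S$ over all levels at least $j$ is bounded by
$$f_j(x)=\prod_{k=1}^ne^{-\alpha\operatorname{dist}(x_k,[-2r_j,2r_j])}.$$

In the entry sweep, take $j=l_*+1$. Then $r_j\le K/\alpha$, so each factor has Lebesgue integral at most $C/\alpha$. Given the Brownian motion, $X_t^k$ has density at most $\frac52\Phi_t^{-1}$. With $q=\beta/4$, the expectation of each factor is therefore at most
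$$
\mathbb E\min\Big\{1,\frac{C}{\alpha\Phi_t}\Big\}\le C\alpha^{-q}\,\mathbb E\Phi_t^{-q}
\le Ce^{-q\beta L+q\mu\tau+q^2t}\le Ce^{-\beta^2L/8+\tau}\le Ce^{-99\tau}.
$$
Here we used (7), (8) and $t\le2L$. By independence and (12), $f_j$ is negligible.

In any other first sweep, the wells of level $l+1$ have $\phi_a(\tau)\ge60$. Hence $Z_S\le e^{-59\tau}\le e^{-5\tau}Z$ for these wells, and we take $j=l+2$. At all remaining times we take $j=l+1$.

In both cases every target satisfies $2r_j\le z/8$ and $\alpha z\ge\Lambda\tau$. By (11) and (H), the factor of a resting coordinate has expectation at most
$$\mathbb P(G_k^c)+e^{-\alpha z/8}\le Ce^{-\gamma\tau}.$$
Consequently $\int f_j\,d\rho_t\le Ce^{-\gamma n\tau/2}\le Ce^{-75\tau}$, and $f_j$ is negligible.

**Step 3: Reduction to the active wells.** Let $R=w-\sum_{S\text{ active}}w_S$. Then $|R|$ is bounded by the supremum from Step 2 plus the sum of $\min\{w_S,w_{S'}\}$ over pairs of distinct active wells.

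Distinct active wells of positive level have different labels, so their distance is at least $2r_l$. Their minimum is therefore at most $e^{-\alpha r_l}$.

If $S'=F_0$, distinguish whether $y$ is within distance $r_l/2$ of the $y$-set of $S$. As in Lemma 4(d), this event has probability at most $e^{-19\tau}$. The minimum then has integral at most $e^{-19\tau}Z_{F_0}+e^{-\alpha r_l/2}$. Thus $|R|$ is negligible.

On $\{|x_k|>h\}$ we also have the pointwise bound $|R|\le Che^{-2\tau}Z$. At early times, this follows from $|R|\le3w\le3e^{-\alpha e_{l_*-1}}$ and Lemma 4(a). At late times, $w=w_{F_0}$ on this set and all other wells have $w_S\le e^{-\alpha/2}$. The constant $w_{F_0}$ either cancels in $R$ or is negligible by Step 2.

Together with Lemma 4(a), these bounds give
$$\int|x_k-m^k|\,|R|\,d\rho_t\le Che^{-2\tau}Z.$$
For active $S$, put $m_S^k=Z_S^{-1}\int x_kw_S\,d\rho_t$, and let $\theta_S$ be the probability weights proportional to $Z_S$. Since $\int(x_k-m^k)w\,d\rho_t=0$, we conclude from (9) that
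$$
\Big|m^k-\sum_{S\text{ active}}\theta_Sm_S^k\Big|\le r_*e^{-\tau}.\tag{13}
$$

**Step 4: The means of the active wells.** Let $I$ be an interval containing $[(1-\delta)r_l,(1+\delta)r_l]$. Tilt the law of $X^k$ by $e^{-\alpha\operatorname{dist}(\cdot,I)}$. By Lemma 4(c), the tilted expectation of $e^{\alpha\operatorname{dist}(X^k,I)}$ is at most $e^{11\tau}$. By Jensen's inequality and (8), the tilted mean is within $11\tau/\alpha\le\delta r_l$ of $I$. In particular,
$$
|m^k_{P_{l,k}}-r_l|\le2\delta r_l,\qquad |m^k_{F_l}|\le3r_l.\tag{14}
$$

In the situation of (b), only these two wells are active. Lemma 4(c,d) gives
$$Z_{F_l}/Z_{P_{l,k}}\le e^{(-39+21+11)\tau}=e^{-7\tau}.$$
So (13) and (14) prove (b).

For (a), let $S\ne P_{l,k}$ be active. If $S=F_0$, then $m_S^k=\mathbb EX^k=\bar u_k$. Otherwise the $k$-th factor of $w_S$ is $g=e^{-\alpha\operatorname{dist}(\cdot,[-2r,2r])}$ for some $r\in[z,h]$. We have $g(X^k)=1$ on $G_k$, and $|x-\bar u_k|g(x)\le5r$ for all $x$. Since $U^k-\bar u_k$ is centered,
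$$
\begin{aligned}
\big|\mathbb E[(X^k-\bar u_k)g(X^k)]\big|
&\le2\,\mathbb E\big[|U^k-\bar u_k|\mathbf 1_{G_k^c}\big]+\mathbb E\min\{|X^k-U^k|,5r\}\\
&\le D_k/z+z\,\mathbb P(G_k^c)+5r\chi\\
&\le17D_k/z+9h\chi .
\end{aligned}
$$
Dividing by $\mathbb Eg(X^k)\ge1/2$ and using (9) and Lemma 4(b), we obtain
$$|m_S^k-\bar u_k|\le34D_k/z+\tfrac12ze^{-\gamma\tau}.$$

If $P_{l,k}$ is active, then $z=r_l$ and we set $\theta=\theta_{P_{l,k}}$. Otherwise we set $\theta=0$. Now (13) and (14) give (a). ∎

### 4.5 The Ascent

**Proposition 2.** *Hypothesis (H) holds throughout $[\tau_{l_*},\tau_0]$.*

*Proof.* The times at which a coordinate is settled with a given target form a closed set, as do the times at which it is resting. The moments of $U^k$ are continuous. It therefore suffices to assume (H) on $[\tau_{l_*},\tau)$ and to prove it at $\tau$ with strict inequalities.

Fix a coordinate that is settled at $\tau$, drop its index, and rescale so that its target is $z=1$. Terms $o(1)$ refer to $\alpha\to\infty$ and are uniform in the level.

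*Arrival.* Consider the core at whose end the coordinate acquired its target, say in epoch $l$. This core has length $\tau_l/(3n)$. At its beginning, Lemmas 1 and 4(a) and (9) give $\|U-1\|_{L^2}\le Ce^{\sqrt{2\tau_l}}$. By Proposition 1(b) and Lemma 1, at its end we have
$$\|U-1\|_{L^2}\le9\delta/\kappa+o(1)<\Delta/2.$$

*Confinement.* Let $A=\|U-1\|_{L^2}^2=D+(\bar u-1)^2$. From then until $\tau$ we have $A\le\Delta^2$, and so the error in Proposition 1(a) satisfies $|\xi|\le\Delta$. By (4),
$$
\begin{aligned}
\dot A&=-(2-\sigma^2)D-\theta(2-\sigma^2\theta)(\bar u-1)^2+2(1-\sigma^2\theta)(\bar u-1)\xi+\sigma^2\xi^2\\
&\le-\tfrac\kappa2(D+\theta A)+4\Delta\big(2\theta\delta+34D+e^{-\gamma\tau'}\big),
\end{aligned}
$$
where $\tau'$ is the running time. Our constants satisfy $136\Delta\le\kappa/2$ and $8\Delta\delta=\kappa\Delta^2/8$. Hence $\dot A\le4\Delta e^{-\gamma\tau'}$ whenever $A\ge\Delta^2/4$. Since $\tau_{l_*}\to\infty$, integration gives $A\le\Delta^2/4+o(1)<\Delta^2$ at $\tau$.

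*Collapse.* If the coordinate is resting, then $\theta=0$ on $(7\tau/8,\tau)$. On this interval, (4) gives
$$
\dot D\le-\kappa D+4\cdot34^2D^2+4e^{-2\gamma\tau'}\le-\tfrac\kappa2D+4e^{-7\gamma\tau/4}.
$$
At time $\tau$ we therefore have
$$D\le\Delta^2e^{-\kappa\tau/16}+\tfrac8\kappa e^{-7\gamma\tau/4}<e^{-\gamma\tau}.\qquad∎$$

**Proposition 3.** *The law $\rho_t$ converges in $W_2$ to a Dirac mass $\delta_{v_\infty}$ with $\mathcal E^\omega(v_\infty)=e_0$ and $\|v_\infty\|_\infty\ge1/8$. Moreover, as $\alpha\to\infty$ through good values,*
$$\sup_{\tau\ge\tau_0}\big(W_2(\rho_t,\delta_{v_\infty})+\|m_t-v_\infty\|_2\big)\to0 .$$

*Proof.* At $\tau_0$ all coordinates of $x$ are resting with target $r_1$. By (H) and (3), at that time
$$\operatorname{Var}(\rho_t)\le Ce^{-\gamma\tau_0}\le Ce^{-3\alpha e_0}.$$
The weight $w$ is $C\alpha$-Lipschitz and bounded below by $e^{-\alpha e_0}$. So at all times
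$$
\|m-\bar v\|_2=\frac1Z\Big\|\int(v-\bar v)\big(w(v)-w(\bar v)\big)d\rho_t\Big\|_2\le C\alpha e^{\alpha e_0}\operatorname{Var}(\rho_t).
$$
Summing the variance equation in (4) over all coordinates gives
$$
\frac d{dt}\operatorname{Var}(\rho_t)\le\big(-\kappa+C\alpha^2e^{2\alpha e_0}\operatorname{Var}(\rho_t)\big)\operatorname{Var}(\rho_t).
$$
From $\tau_0$ on, the variance thus decays at rate at least $\kappa/2$. The mean converges, and its total further displacement is at most $C\alpha e^{-2\alpha e_0}$. This proves the convergence statements.

The limit has the form $v_\infty=(x_\infty,0)$, where every coordinate of $x_\infty$ is at least $r_1/2$. Since its $y$-component vanishes, its distance from the wells of level $1$ is at least $r_1$. Its $x$-component keeps it at distance at least $r_1/4$ from all wells of level at least $2$. Both distances exceed $e_0$, so $\mathcal E^\omega(v_\infty)=e_0$. ∎

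### 4.6 Completion of the Proof

Take one block for each of the $M-1$ shifts. Define
$$\mathcal E(v)=\sum_\omega\mathcal E^\omega(v^\omega),$$
and let $\rho_0$ be the product of the initial laws of the blocks. This objective is bounded and Lipschitz, with $\max\mathcal E=(M-1)e_0$. By (6), it is admissible with exponent $\nu$.

The weight $e^{-\alpha\mathcal E}$ factorizes, so the product of the block solutions solves (1). This decoupling is the property of anisotropic CBO exploited in [3].

*Part 1.* Each of the two conditions defining goodness fails for at most one shift. Every large $\alpha$ is therefore good for at least $M-3$ blocks. Since $\tau_0+L/\mu\le C\alpha$, Proposition 3 applies to these blocks for all $t\ge C\alpha$. It gives $\mathcal V(\rho_t)\ge c$, and shows that both $\int\mathcal E\,d\rho_t$ and $\mathcal E(m_t)$ are at least
$$(M-3)e_0-o(1)\ge(1-\zeta)\max\mathcal E .$$

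*Part 2.* Let $\alpha_i=\Lambda^{\lceil b^i\rceil}$. Then $\log_\Lambda\alpha_i$ is an integer, and $\log_b\log_\Lambda\alpha_i-i\to0$. All shifts have distance at least $1/M$ from $\mathbb Z$. Hence $\alpha_i$ is good for every block when $i$ is large, and Proposition 3 gives the claim.

*Part 3.* Choose a block for which $\alpha$ is good. Let $l\ge1$ be minimal with $3\Lambda^2e_l\le\vartheta$. Since $e_l\ge ce_{l-1}^b$, minimality gives $e_l\ge c\vartheta^b$. For large $\alpha$ we have $l<l_*$, and
$$t=2\tau_l+L/\mu\in[\alpha e_l,\,3\Lambda^2\alpha e_l].$$
At this time the first coordinate of the block is settled with target $r_l$. By Proposition 2,
$$
\sqrt{2\mathcal V(\rho_t)}\ge\mathbb EX_t^1\ge r_l/2\ge ce_l^\nu\ge c(t/\alpha)^\nu .\qquad∎
$$

## 5 Conclusion

The convergence theorem of [8] cannot be extended to an infinite time horizon under its own assumptions, even for bounded Lipschitz objectives with local quadratic growth and positive initial densities. For such data, the worst-case time for which the mean-field law remains near the minimizer is of order $\alpha$. After that time, the law can settle at a global maximizer.

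An infinite-horizon theorem for (1) at fixed noise level therefore needs additional hypotheses. Our construction does not decide whether light tails of $\rho_0$ suffice, and it covers neither the endpoint $\nu=1$ nor smooth nondegenerate minimizers.

## References

1. Bianchi, P., Dragomir, R.-A., Priser, V.: Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907
2. Bonandin, S., Riedl, K., Veneruso, S.: Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654
3. Bonandin, S., Riedl, K., Veneruso, S.: Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205
4. Carrillo, J.A., Choi, Y.-P., Totzeck, C., Tse, O.: An analytical framework for consensus-based global optimization method. Math. Models Methods Appl. Sci. 28 (2018)
5. Carrillo, J.A., Jin, S., Li, L., Zhu, Y.: A consensus-based global optimization method for high dimensional machine learning problems. ESAIM Control Optim. Calc. Var. 27 (2021)
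6. Fornasier, M., Huang, H., Klemenc, J., Malaspina, G.: From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677
7. Fornasier, M., Klock, T., Riedl, K.: Consensus-based optimization methods converge globally. SIAM J. Optim. 34 (2024). arXiv:2103.15130
8. Fornasier, M., Klock, T., Riedl, K.: Convergence of anisotropic consensus-based optimization in mean-field law. arXiv:2111.08136
9. Fornasier, M., Sun, L.: Regularity and positivity of solutions of the consensus-based optimization equation: unconditional global convergence. arXiv:2502.01434
10. Gerber, N., Hoffmann, F., Kim, D., Vaes, U.: Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669
11. Gerber, N.J., Hoffmann, F., Vaes, U.: Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373
12. Huang, H., Kouhkouh, H.: Uniform-in-time mean-field limit estimate for the consensus-based optimization. arXiv:2411.03986
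13. Pinnau, R., Totzeck, C., Tse, O., Martin, S.: A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci. 27 (2017)
14. Reimann, P.: Brownian motors: noisy transport far from equilibrium. Phys. Rep. 361 (2002)
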